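# The Optimal Ratio 1+2/e for the Metric *k*-Median Problem in a Constant Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the metric *k*-median problem when the $n$ clients and $m$ candidate facilities can only be read as a stream. For every fixed $\varepsilon>0$ we give a randomized algorithm with approximation ratio $1+2/e+\varepsilon$ that makes $O(\varepsilon^{-4})$ passes and keeps $O_\varepsilon(k\log^2(n+m))$ words during them. It samples clients and greedily reduces the facilities to $O_\varepsilon(k\log 2k)$ candidates, with no assumption on cluster sizes. The final choice among the candidates takes polynomial time with polynomial scratch space, or exponential time within the same space bound. The guarantee uses a recent offline LP rounding theorem as a black box. The ratio is optimal: for large $k$, a ratio of $1+2/e-\varepsilon$ in $p$ passes requires $\Omega(m/(pk^2))$ bits, whatever the running time.

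**Keywords:** *k*-median; approximation ratio; candidate facility set; greedy; streaming.

## I. INTRODUCTION

An instance of the metric *k*-median problem consists of a set $C$ of $n$ clients, a set $F$ of $m\ge k$ facilities, and a rational metric $d$ on $C\cup F$. We seek a set $S\subseteq F$ of at most $k$ facilities minimizing $\mathrm{cost}_C(S)=\sum_{j\in C}d(j,S)$. The minimum is denoted by OPT. In the streaming model, each *pass* presents all clients and facilities in an arbitrary order. An algorithm can evaluate distances only between points that it currently holds. A *word* holds one point or one number.

Offline, constant ratios were obtained by LP rounding [2], the primal-dual method [3] and local search [4]. Li and Svensson [5] broke the factor 3. The ratio later fell to $2+\varepsilon$ [6], [7] and then below 2 [8], [9]. A recent manuscript [10] reaches $1+2/e+\varepsilon$, which is optimal unless P = NP. These algorithms work with the whole instance in memory.

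For large instances, one first extracts a small candidate set. Wang [1] assumes that every optimal cluster has at least $\alpha n/k$ clients, samples $O((k/\alpha)\log k)$ clients uniformly, and keeps their nearest facilities. These contain a solution of expected ratio 3, and Wang asks whether the dependence on $\alpha$ can be removed. For a constant ratio, adaptive sampling removes it [11], and streaming algorithms with constant ratios are known [12], [13]. The best ratio we know of for constantly many passes and space polynomial in $k\log(n+m)$ is $3+\varepsilon$, or $2+\varepsilon$ when every client is a facility [14].

Keeping nearest facilities cannot beat 3. Take $k=1$ and a star with a facility at its center and the clients at distance 1, and attach to each client a private facility at distance slightly below 1. The parameterized algorithm of [15] reaches $1+2/e+\varepsilon$, but it guesses a region for each of the $k$ centers. Running all its guesses over a stream takes space exponential in $k$.

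This paper determines the best ratio for constantly many passes and small space. Theorem 8 achieves $1+2/e+\varepsilon$ with a sample and a candidate set of size nearly linear in $k$, both independent of $\alpha$. It also applies when $F=C$, where it goes below 2. Theorem 9 shows that, for general $F$, the ratio cannot be improved even on balanced instances.

The main difficulty is that exactly $k$ facilities are allowed. One facility can be worth as much as the whole optimum, so an error of $\varepsilon k$ facilities is fatal. We charge errors only to the places where the optimum merges clusters of a starting solution, and pay for them by deleting a few optimal facilities. When the optimum has too few facilities that are cheap to delete, we show that a constant number of swaps suffices.

Several ingredients are borrowed.

- The sampling follows [16].
- The split into stable and unstable instances follows [5], [6].
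- Leaders and radii come from [15], and random colours from [17].
- The selection rule combines threshold greedy [18] with a queue potential [19] and weight levels as in streaming matching [20].
- The lower bound is the coverage construction of [21], placed in the usual metric.

## II. GENERATING CANDIDATE FACILITY SET

Throughout, $\varepsilon\le1/4$ is sufficiently small and $1/\varepsilon$ is an integer. Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$.

For clients with weights $w_j$ and a vector $y\ge0$ on the facilities, let $|y|=\sum_f y_f$ and
$$\mathrm{cost}(y)=\sum_j w_j\int_0^\infty\bigl(1-y(\{f:d(j,f)\le r\})\bigr)^+dr .$$
This is the cost of assigning each client to its nearest unit of $y$. It is convex, and capping the entries of $y$ at 1 does not change it. Its minimum over $|y|\le k'$ is the value $\mathrm{LP}(k')$ of the standard relaxation.

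We use two known results.

**Fact A** ([13]). There is an absolute constant $\gamma$ such that, in $O(1)$ passes, polynomial time and $O(k\log^2(n+m))$ words, one can find with probability 0.99 a set $A$ of exactly $k$ facilities with $\mathrm{cost}_C(A)\le\gamma\,\mathrm{OPT}$.

The algorithm of [13] returns a set $A_0$ of at most $k$ clients with cost $O(\mathrm{OPT})$. One more pass replaces each by its nearest facility and pads the set. The resulting cost is at most $2\,\mathrm{cost}_C(A_0)+\mathrm{OPT}$.

**Fact B** ([10], in the LP-relative form stated in its Section 2). For every $\varepsilon>0$ there are an integer $c\ge1$ and a polynomial-time algorithm that, given a rational metric instance and a budget $k'$, returns at most $k'+c$ facilities of cost at most $(1+2/e+\varepsilon)\mathrm{LP}(k')$.

We fix this $c$. Polynomially bounded integer weights are handled by copying clients. Copies can be separated by adding a negligible amount to all distances.

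### A. Sampling the clients

Assume $\mathrm{cost}_C(A)>0$, since otherwise $A$ is optimal.

**Theorem 1.** Given $A$ as in Fact A, two passes produce a multiset $D$ of $N=O(\varepsilon^{-2}k\log 2m)$ clients, with $N\ge k$ and positive integer weights $w_j=O(kn/\varepsilon)$. With probability 0.99, every nonempty set $S$ of at most $k$ facilities satisfies
$$\sum_{j\in D}w_jd(j,S)=(1\pm O(\varepsilon))\,\frac N\varepsilon\,\mathrm{cost}_C(S).$$

*Proof.* Let $a(j)$ be the facility of $A$ nearest to $j$. The first pass computes $\Gamma=\mathrm{cost}_C(A)$, the cluster sizes $n_a$, and the number $k_1\le k$ of nonempty clusters. The second pass uses reservoir sampling to draw $N$ independent clients with probabilities
$$p_j=\frac{d(j,A)}{2\Gamma}+\frac1{2k_1n_{a(j)}} .$$
First give each draw the weight $1/(Np_j)$. Write $d(j,S)=d(a(j),S)+\Delta_j$, so that $|\Delta_j|/p_j\le2\Gamma$.

By Hoeffding's inequality, the estimate of $\sum_j\Delta_j$ is within $\varepsilon\Gamma$ except with probability $2\exp(-N\varepsilon^2/8)$. By Chernoff's bound, the estimate of each $n_a$ is within $\varepsilon n_a$ except with probability $2\exp(-N\varepsilon^2/(6k))$. Take a union bound over all $S$ and $a$.

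Since $\sum_an_ad(a,S)\le\Gamma+\mathrm{cost}_C(S)$ and $\Gamma\le\gamma\,\mathrm{cost}_C(S)$, the total error is $O(\varepsilon)\mathrm{cost}_C(S)$. Finally set $w_j=\lceil1/(\varepsilon p_j)\rceil$. This multiplies each weight by $N/\varepsilon$, up to a factor $1+\varepsilon$. ∎

From now on, "client" and "cost" refer to the weighted sample $D$, which stays in memory. Let $V$ be its optimal cost over $F$, and let $G=\mathrm{cost}(A)$. Then $V\le G=O(V)$. Rescale the distances so that
$$N=\varepsilon G .$$

Let $D_a$ be the cluster of $a\in A$ in $D$. One pass finds, for every $a$, a facility $\hat a$ minimizing $\sum_{j\in D_a}w_jd(j,\hat a)$. Let $B$ consist of these facilities, padded from $A$ to size exactly $k$. Let $b(j)$ be the facility of $B$ nearest to $j$, and put $b_j=d(j,B)$. Then $\sum_jw_jb_j\le G$.

### B. Two properties of good solutions

Put $t=22c/\varepsilon^2$.

**Lemma 2.** At least one of the following holds.

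(i) Some nonempty set of $k-4c$ facilities costs at most $V+\varepsilon G$.

(ii) There are $X\subseteq B$ and $Y\subseteq F\setminus B$ with $|X|=|Y|\le t$ and $\mathrm{cost}((B\setminus X)\cup Y)\le V+24\varepsilon G$.

*Proof.* Let $O$ be an optimal set of exactly $k$ facilities. If $k\le t$, then (ii) holds, so assume $k>t$. For $o\in O$, let $D^o$ be its cluster, $W_o$ the weight of $D^o$, and $\Delta_o=d(o,O\setminus\{o\})$. Put $\delta=\varepsilon/(4c)$, and call $o$ *loose* if $W_o\Delta_o\le\delta G$.

Join each $o$ to one nearest neighbour in $O$. This graph is 3-colourable. If $12c$ facilities are loose, delete $4c$ loose ones of the same colour. Their nearest neighbours remain, so the cost rises by at most $\varepsilon G$, and (i) holds.

Otherwise, discard the loose facilities and those with
$$\sum_{j\in D^o}w_j\bigl(d(j,o)+d(j,A)\bigr)>\varepsilon\delta G .$$
At most $g=12c+2/(\varepsilon\delta)$ are discarded. Each remaining $o$ has $W_od(o,A)\le\varepsilon\delta G$, and hence $d(o,A)<\varepsilon\Delta_o$.

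The open balls of radius $\Delta_o/2$ around the points $o\in O$ are disjoint, and at least $k-g$ of them meet $A$. Since $|A|=k$, at most $g$ of them contain two or more points of $A$. Discard these $o$ as well. Each remaining ball contains a single point $a\in A$. Finally, discard $o$ if its point $a$ has $\sum_{j\in D_a}w_jd(j,a)>\varepsilon\delta G$. In all, at most $2g+1/(\varepsilon\delta)\le t$ facilities are discarded.

Consider a remaining pair $(o,a)$.

- A client $j\in D^o\setminus D_a$ has $d(j,o)+d(j,A)\ge\Delta_o/2$. So these clients weigh at most $2\varepsilon\delta G/\Delta_o\le2\varepsilon W_o$.
- A client $j\in D_a\setminus D^o$ has $d(j,o)\ge\Delta_o/2$, and hence $d(j,a)\ge\Delta_o/4$. So these clients weigh at most $4\varepsilon W_o$.

On $D_a$, the facility $\hat a$ is at least as good as $o$. Serving $D^o$ by $\hat a$ instead of $o$ therefore adds at most $6\varepsilon W_od(o,\hat a)$. The set $D^o\cap D_a$ weighs at least $W_o/2$, so
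$$\tfrac12W_o\,d(o,\hat a)\le\sum_{j\in D^o}w_jd(j,o)+\sum_{j\in D_a}w_jd(j,a).$$
Replacing every remaining $o$ by its $\hat a$ thus adds at most $12\varepsilon(V+G)\le24\varepsilon G$.

The resulting set has at most $k$ members, of which at most $t$ lie outside $B$. Let $Y$ be those members, and let $X$ consist of $|Y|$ members of $B$ that the set does not use. ∎

We next split the cost into a coverage part of size $O(G/\varepsilon)$ and a linear part. Define a set of *elements*
$$\Omega=\{(j,l): j\in D,\ l\in\mathbb Z,\ 0\le l<w_jb_j/\varepsilon\},\qquad|\Omega|\le G/\varepsilon+N\le2G/\varepsilon .$$
Facility $f$ *covers* $(j,l)$ if $w_jd(j,f)\le l$. Write $\Omega(f)$ and $\Omega(S)$ for the elements covered by $f$ and by a set $S$. Write $y(u)$ for the mass of $y$ on the facilities covering $u$. For $b\in B$, put
$$\tau(b,f)=\sum_{j:\,b(j)=b}w_j\bigl(d(j,f)-b_j/\varepsilon\bigr)^+ .$$
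Note that $\tau(b,b)=0$.

**Lemma 3.** (a) If $x_b\le y$ is a probability vector on $F$ for every $b\in B$, then
$$\mathrm{cost}(y)\le\sum_{u\in\Omega}(1-y(u))^++\sum_{b,f}x_{bf}\,\tau(b,f).$$
(b) If $O$ is a nonempty set of facilities and $\varphi(b)$ is a point of $O$ nearest to $b$, then
$$|\Omega\setminus\Omega(O)|+\sum_b\tau(b,\varphi(b))\le(1+4\varepsilon)\,\mathrm{cost}(O)+\varepsilon G .$$

*Proof.* (a) Split the integral of client $j$ at $r=b_j/\varepsilon$. The integrand is nonincreasing, so $w_j$ times the first part is at most the sum over the elements of $j$. In the second part, the integrand is at most the mass of $x_{b(j)}$ beyond distance $r$. This integrates to $\sum_fx_{b(j)f}(d(j,f)-b_j/\varepsilon)^+$.

(b) Put $o_j=d(j,O)$. Client $j$ has at most $w_j\min(o_j,b_j/\varepsilon)+1$ uncovered elements, and
$$d(j,\varphi(b(j)))\le o_j+2b_j. \tag{1}$$
If $o_j+2b_j\le b_j/\varepsilon$, then $j$ contributes at most $w_jo_j+1$ to the left side. Otherwise $b_j\le2\varepsilon o_j$, and $j$ contributes at most $w_j(o_j+2b_j)+1\le(1+4\varepsilon)w_jo_j+1$. Sum over $j$ and use $N=\varepsilon G$. ∎

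### C. Greedy selection

Consider a finite ground set with weights $\mu_u\ge0$. Each facility makes *offers* $(Q,\pi)$, where $Q$ is a subset of the ground set and $\pi>0$ is a price. Put
$$L=\varepsilon^{-2},\qquad T=L^2,\qquad\theta=(1+1/L)^2 .$$
Keep a counter $q_u\in\{0,\dots,L\}$ for each $u$, initially 0, and make $T$ passes as follows.

- When a facility arrives, repeat the following as long as it has an offer with $\sum_{u\in Q}\mu_u(1-q_u/L)\ge\theta\pi$. *Accept* that offer, store the facility, and raise by one every counter in $Q$ that is below $L$.
- At the end of the pass, lower every positive counter by one.

Give each acceptance mass $1/T$. Let $x(u)$ be the mass of the accepted offers containing $u$, and let $\pi(x)$ be the total accepted price divided by $T$.

**Lemma 4.** For any finite family of offers with union $Q^*$ and total price $\pi^*$,
$$\sum_u\mu_u\min(1,x(u))-\pi(x)\ \ge\ \mu(Q^*)-\pi^*-\frac2L\,\mu(Q^*).$$

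*Proof.* Counters only rise during a pass. So just before they are lowered, every offer fails the test. Summing over the family gives, at that moment,
$$\sum_u\mu_uq_u/L\ \ge\ \mu(Q^*)-\theta\pi^*.$$

Let $\Psi=\sum_u\mu_u\sum_{i=0}^{q_u-1}(1-i/L)$. An acceptance raises $\Psi$ by at least $\theta$ times its price. Lowering the counters reduces $\Psi$ by
$$\sum_{u:\,q_u\ge1}\mu_u\Bigl(1+\frac1L-\frac{q_u}L\Bigr)\le\Bigl(1+\frac1L\Bigr)\mu(\{u:q_u\ge1\})-\bigl(\mu(Q^*)-\theta\pi^*\bigr).$$
At the very end, $\Psi\le\sum_u\mu_uq_u$.

Let $n_u$ be the number of times $q_u$ is raised. It equals the number of times $q_u$ is lowered plus its final value. Therefore
$$T\theta\,\pi(x)+T\bigl(\mu(Q^*)-\theta\pi^*\bigr)\le(1+1/L)\sum_u\mu_un_u .$$
Now $n_u\le\min(Tx(u),T+L)\le T(1+1/L)\min(1,x(u))$. Divide by $T\theta$ and use $1-1/\theta\le2/L$. ∎

We need a version with capacity constraints. Its data are a set $\Omega'\subseteq\Omega$, a nonempty set $I$ of *labels*, prices $p(i,f)\in[0,\infty]$, and a number $\lambda\ge h_0$, where $h_0=\varepsilon G/|I|$.

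A *triple* $(f,J,U)$ has $J\subseteq I$, $U\subseteq\Omega'\cap\Omega(f)$, and finite price $p(J,f)=\sum_{i\in J}p(i,f)$. It is marked *large* or *small*. It may be marked small only if $|J|=1$ and $|U|\le\lambda$.

A *plan* $x$ gives nonnegative masses to triples so that each label lies in triples of total mass at most 1. Let $x(u)$ be the mass of the triples with $u\in U$, and define
$$\mathrm{Cov}(x)=\sum_{u\in\Omega'}\min(1,x(u)),$$
$$\mathrm{val}(x)=\mathrm{Cov}(x)-\sum x_{fJU}\,p(J,f)+\lambda\sum_{\text{large}}x_{fJU}(|J|-1).$$
A *reference plan* $x^*$ has masses in $\{0,1\}$ and pairwise disjoint sets $U$. Let $\nu(x^*)$ be the number of labels in its large triples.

**Lemma 5.** There is a polynomial-time procedure SELECT that makes $\varepsilon^{-4}$ passes, uses $|\Omega'|+O(|I|\log(2\lambda/h_0))$ counters, and stores $O(\varepsilon^{-8}|I|)$ facilities. These facilities support a plan $x$ such that every reference plan $x^*$ satisfies
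$$\mathrm{val}(x)\ge\mathrm{val}(x^*)-14\varepsilon G-2\varepsilon^2\lambda\,\nu(x^*).$$
The same holds if large triples are forbidden in both $x$ and $x^*$.

*Proof.* Call the numbers $\lambda,\lambda/2,\lambda/4,\dots$ that are at least $h_0$ *levels*. The ground set consists of $\Omega'$, with unit weights, and a *token* $(i,h)$ for each label $i$ and level $h$. A token has weight $h/2$, except at the lowest level, where it has weight $h$. Thus the tokens of a label up to level $h$ weigh $h$ in total.

SELECT runs the greedy rule with the following offers.

- A small triple $(f,\{i\},U)$ gives an offer for each level $h\ge|U|$. It consists of $U$ and the tokens of $i$ up to level $h$, at price $h+p(i,f)$.
- A large triple $(f,J,U)$ gives one offer, of level $\lambda$. It consists of $U$ and all tokens of the labels in $J$, at price $\lambda+p(J,f)$.

The test takes polynomial time. For a small offer, try every $i$ and $h$, and take up to $\lfloor h\rfloor$ covered elements with the smallest counters. For a large offer, take all covered elements, and include each label whose tokens contribute more than $\theta p(i,f)$.

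*Value.* Turn $x^*$ into a family of offers, using the lowest admissible level for each small triple. That level is at most $2|U|+2h_0$. Then $\mu(Q^*)-\pi^*=\mathrm{val}(x^*)$, and
$$\mu(Q^*)\le3|\Omega|+2\varepsilon G+\lambda\nu(x^*)\le7G/\varepsilon+\lambda\nu(x^*).$$
So the right side of Lemma 4 is at least the claimed bound.

It remains to turn the accepted offers into a plan. For each label $i$, keep the $T$ acceptances of highest level that involve $i$, or all of them if there are fewer. Remove $i$ from its other large triples, and drop its other small triples. Giving mass $1/T$ to each surviving acceptance yields a plan.

The tokens of $i$ contribute to the left side of Lemma 4 exactly $1/T$ times the sum of the levels kept for $i$. For a kept small triple, this cancels the term $h$ in its price. For a large triple, it gives $\lambda$ per kept label, against the term $\lambda$ in its price. Dropping a small triple loses at most $|U|/T\le h/T$ in coverage and saves at least $h/T$ in price. Hence the value of the plan is at least the left side of Lemma 4.

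*Size.* Lemma 4 with the empty family gives $\pi(x)\le|\Omega|+|I|\lambda$. So there are at most $T(|\Omega|/\lambda+|I|)=O(\varepsilon^{-6}|I|)$ large acceptances.

In a small acceptance the tokens contribute at most $h$ to the test. It therefore raises at least $(\theta-1)h\ge2h_0/L$ counters of $\Omega'$. Each counter is raised at most $2T$ times. So there are at most $TL|\Omega|/h_0\le2\varepsilon^{-8}|I|$ small acceptances. ∎

## III. GREEDY ALGORITHM FOR *k*-MEDIAN PROBLEM

### A. Algorithm

The algorithm runs one branch for each alternative of Lemma 2. All calls of SELECT share the same passes.

**Input:** a stream of $C$ and $F$, an integer $k$, and a parameter $\varepsilon$.

**Output:** a set of at most $k$ facilities.

(1) Compute $A$, the sample $D$ and the set $B$. If $A$ has cost zero on $C$, or $B$ has cost zero on $D$, return that set.

(2) Let $\Lambda$ consist of the numbers $(1+\varepsilon)^r\varepsilon G/k$ for $r=0,1,\dots$, up to the first one exceeding $2G$. For each $\lambda\in\Lambda$, run SELECT with $\Omega'=\Omega$, $I=B$ and $p=\tau$.

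(3) Run $\lceil5/p_0\rceil$ independent *trials*, described below. Here $p_0>0$ is the constant of Lemma 7.

(4) Let the candidate set $R$ consist of $B$ and all facilities stored in steps (2) and (3). If $k>c$, apply Fact B to the clients $D$, the facilities $R$ and the budget $k-c$.

(5) Among $B$, the result of step (4) and the sets formed by the trials, return the one that is cheapest on $D$.

A trial proceeds as follows.

(a) Draw $v\in\{1,\dots,t\}$ uniformly, and put $\xi=\varepsilon^2/2$. Independently give each member of $B$ colour 0 with probability $1-\xi$, and each of the colours $1,\dots,v$ with probability $\xi/v$. Let $K$ be the class of colour 0, and $Z_s$ the class of colour $s\ge1$. Draw a uniform map $\sigma:\{1,\dots,v\}\to\{0,\dots,v\}$.

(b) For $i=1,\dots,v$, draw a *leader* $\ell_i\in D$ with probability proportional to $w_jb_j$. Draw a radius $r_i$ uniformly from $\{\varepsilon b_{\ell_i},2\varepsilon b_{\ell_i},\dots,b_{\ell_i}/\varepsilon,\infty\}$.

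(c) With $\min\emptyset=\infty$, define
$$P_0=\sum_{s:\,\sigma(s)=0}\ \min_{z\in Z_s,\,f\in K}\tau(z,f),\qquad P_i(f)=\sum_{s:\,\sigma(s)=i}\ \min_{z\in Z_s}\tau(z,f),$$
except that $P_i(f)=\infty$ when $d(f,\ell_i)>r_i$. In one pass, find and store a minimizer $f_i^0$ of each $P_i$. Abandon the trial if $P_0$ or some $P_i(f_i^0)$ is infinite.

(d) Let $\Omega'$ be the set of elements $(j,l)\notin\Omega(K)$ with $l<w_j(d(j,\ell_i)+r_i)$ for all $i$. Run SELECT on $\Omega'$ with labels $1,\dots,v$, with $\lambda=2G/\varepsilon$, with small triples only, and with prices
$$p(i,f)=\bigl(P_i(f)-P_i(f_i^0)\bigr)/\kappa .$$
Here $\kappa$ is a fixed rational in $[1-1/e-\varepsilon,\ 1-1/e]$.

(e) For every tuple $(f_1,\dots,f_v)$ of facilities stored by this trial with all $P_i(f_i)$ finite, form a set $S$. To do so, remove from $B$ the $v$ points $z$ that attain the minima in $P_0,P_1(f_1),\dots,P_v(f_v)$, and add $f_1,\dots,f_v$.

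One point of each nonzero colour is removed, so $|S|\le k$. The set $S$ contains $K$ and a facility within distance $r_i$ of each $\ell_i$, so it covers $\Omega\setminus\Omega'$. Apply Lemma 3(a), letting each retained member of $B$ use itself and each removed member use the facility that defines its price. This gives
$$\mathrm{cost}(S)\le|\Omega'\setminus\Omega(\{f_1,\dots,f_v\})|+P_0+\sum_iP_i(f_i). \tag{2}$$

### B. Complexity Analysis

The algorithm makes $\varepsilon^{-4}+O(1)$ passes. Step (2) makes $O(\varepsilon^{-1}\log(k/\varepsilon))$ calls of SELECT. Step (3) makes $O_\varepsilon(1)$ calls, each with $O_\varepsilon(1)$ labels. Hence
$$|R|=O(\varepsilon^{-9}k\log(k/\varepsilon))+O_\varepsilon(1).$$
Each call uses $O_\varepsilon(k\log2m)$ counters, and all prices can be computed from the stored points and the current facility. So the passes use $O_\varepsilon(k\log^2(n+m))$ words. For fixed $\varepsilon$, every step takes polynomial time.

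The next two lemmas give the approximation ratio.

**Lemma 6.** If alternative (i) of Lemma 2 holds, then $\mathrm{LP}(k-c)\le V+O(\varepsilon)G$ for the instance with clients $D$ and facilities $R$.

*Proof.* Let $O'$ be the set in (i), and let $\varphi(b)$ be a point of $O'$ nearest to $b\in B$. Put
$$E=O'\setminus\varphi(B),\qquad s=k-|\varphi(B)|=4c+|E| .$$

*Creating slack.* By (1), a client whose facility in $E$ is deleted can move to $\varphi(b(j))$ at an extra distance of at most $2b_j$. Delete the $\lfloor\varepsilon|E|\rfloor$ members of $E$ whose clusters have the smallest sums $\sum w_jb_j$. The remaining set $O$ contains $\varphi(B)$ and satisfies
$$\mathrm{cost}(O)\le V+3\varepsilon G,\qquad k-|O|\ge4c-1+\varepsilon|E|\ge c+1+\varepsilon s. \tag{3}$$

*A reference plan.* Fix $\lambda\in\Lambda$. Partition $\Omega(O)$ into sets $U_o\subseteq\Omega(o)$, one for each $o\in O$. Let $x^*$ consist of the triples $(o,\varphi^{-1}(o),U_o)$, each marked small whenever this is allowed.

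Triples with two or more labels contain at most $2s$ labels in total. At most $|\Omega|/\lambda$ triples have $|U_o|>\lambda$. So $\nu(x^*)\le2s+|\Omega|/\lambda$, and the loss in Lemma 5 is at most $18\varepsilon G+\varepsilon\lambda s$.

Small triples have $|J|-1=0$, so the last term of $\mathrm{val}(x^*)$ equals $\lambda(k-|O|)$. By Lemma 3(b) and (3), the plan $x$ found for $\lambda$ satisfies
$$\mathrm{val}(x)\ge|\Omega|-V'+\lambda(c+1),\qquad\text{where }V'=V+O(\varepsilon)G\le2G. \tag{4}$$
The slack $\varepsilon s$ in (3) has paid for the loss $\varepsilon\lambda s$.

*A fractional solution.* Open the facility of each triple of $x$ to the extent of its mass. In addition, open each $b\in B$ to the extent of the unused capacity of label $b$. Call the resulting vector $y_\lambda$. It is supported on $R$, and
$$|y_\lambda|=k-\sum_{\text{large}}x_{fJU}(|J|-1).$$
The triples containing $b$, together with the extra opening at $b$, form a probability vector $x_b\le y_\lambda$. Since $\tau(b,b)=0$, Lemma 3(a) gives
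$$\mathrm{cost}(y_\lambda)\le|\Omega|-\mathrm{val}(x)+\lambda(k-|y_\lambda|).$$
Put $\eta_\lambda=|y_\lambda|-(k-c)$. Then (4) yields
$$\mathrm{cost}(y_\lambda)+\lambda(\eta_\lambda+1)\le V'. \tag{5}$$

*Meeting the budget.* The largest $\lambda$ exceeds $V'$, so it has $\eta_\lambda<0$. Let $\lambda'$ be the smallest member of $\Lambda$ with $\eta_{\lambda'}\le0$. If $\lambda'=\varepsilon G/k$, then (5) gives $\mathrm{cost}(y_{\lambda'})\le V'+\varepsilon G$, and we are done.

Otherwise, let $\lambda=\lambda'/(1+\varepsilon)$. Then $\eta_\lambda>0$, and $\lambda\eta_\lambda\le V'$ by (5). Choose $\beta\in[0,1]$ with $\beta\eta_\lambda+(1-\beta)\eta_{\lambda'}=0$. The vector $\beta y_\lambda+(1-\beta)y_{\lambda'}$ has mass $k-c$. By convexity and (5), it costs at most
$$V'+\beta\eta_\lambda(\lambda'-\lambda)\le(1+\varepsilon)V'.\qquad∎$$

**Lemma 7.** There is $p_0>0$, depending only on $\varepsilon$ and $c$, with the following property. If alternative (ii) of Lemma 2 holds with $Y\ne\emptyset$, then with probability at least $p_0$ a trial forms a set of cost at most $(1+2/e)V+O(\varepsilon)G$.

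*Proof.* Put $O=(B\setminus X)\cup Y$ and $o_j=d(j,O)$. Fix a nearest facility in $O$ for each client, and a nearest facility $\varphi(b)\in O$ for each $b\in B$. With probability $1/t$ we have $v=|Y|$. Assume this, and write $X=\{z_1^*,\dots,z_v^*\}$ and $Y=\{f_1^*,\dots,f_v^*\}$.

*Colours.* With probability at least $(\xi/t)^t(1-\xi)^t$, each $z_s^*$ has colour $s$, and each $\varphi(z_s^*)$ that lies in $B$ has colour 0. Condition on this.

Call a client *lost* if its facility in $O$ belongs to $B$ and has nonzero colour. The expected sum of $w_jb_j$ over lost clients is at most $\xi G$. So with probability at least $1/2$, this sum is at most $\varepsilon^2G$.

With probability at least $(t+1)^{-t}$, we have $\sigma(s)=i$ whenever $\varphi(z_s^*)=f_i^*$, and $\sigma(s)=0$ whenever $\varphi(z_s^*)\in B$.

*Leaders.* Put $\zeta=\varepsilon^2/t$. Let $D^i$ be the set of clients served by $f_i^*$ that have $o_j<b_j/\varepsilon$.

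- If $\sum_{j\in D^i}w_jb_j\le\zeta G$, call all members of $D^i$ *early*, and require $r_i=\infty$.
- Otherwise, sort $D^i$ by increasing $o_j$ and take the shortest prefix with $\sum w_jb_j>\zeta G$. Call its members, except the last, *early*. Require that $\ell_i$ lie in this prefix and that $o_{\ell_i}\le r_i\le o_{\ell_i}+\varepsilon b_{\ell_i}$. Such a radius is on the list, because $o_{\ell_i}<b_{\ell_i}/\varepsilon$.

The requirement for each $i$ holds with probability at least $\zeta/(\varepsilon^{-2}+1)$. The product of these lower bounds, with $t$ leader factors, defines $p_0$. Assume that all these events occur. Lost and early clients together have $\sum w_jb_j\le2\varepsilon^2G$, so they have $O(\varepsilon)G$ elements.

*Two estimates.* Each $f_i^*$ is within distance $r_i$ of $\ell_i$. Hence
$$P_0+\sum_iP_i(f_i^*)\le\sum_s\tau(z_s^*,\varphi(z_s^*)),$$
and the trial is not abandoned. Every client that is not lost has its facility in $K\cup Y$. So its elements in $\Omega'\setminus\Omega(Y)$ are not covered by $O$. Lemma 3(b) now gives
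$$|\Omega'\setminus\Omega(Y)|+P_0+\sum_iP_i(f_i^*)\le\mathrm{cost}(O)+O(\varepsilon)G. \tag{6}$$

Next we bound $|\Omega'\cap\Omega(Y)|$. A client served by $K$ has no element in this set, and neither does a client with $o_j\ge b_j/\varepsilon$. Apart from lost and early clients, this leaves clients $j\in D^i$ with $o_j\ge o_{\ell_i}$. For these,
$$d(j,\ell_i)\le2o_j,\qquad b_{\ell_i}\le b_j+2o_j,$$
and so $d(j,\ell_i)+r_i\le3o_j+\varepsilon(b_j+2o_j)$. An element $(j,l)$ of $\Omega'\cap\Omega(Y)$ satisfies $w_jo_j\le l<w_j(d(j,\ell_i)+r_i)$. Client $j$ therefore has at most $w_j((2+2\varepsilon)o_j+\varepsilon b_j)+1$ such elements. Summing,
$$|\Omega'\cap\Omega(Y)|\le2\,\mathrm{cost}(O)+O(\varepsilon)G. \tag{7}$$

*Rounding.* Partition $\Omega'\cap\Omega(Y)$ into sets $U_i\subseteq\Omega(f_i^*)$. Since $\lambda\ge|\Omega|$, the triples $(f_i^*,\{i\},U_i)$ form a reference plan of small triples. Let $x$ be the plan given by Lemma 5. Complete label $i$ to unit mass with the triple $(f_i^0,\{i\},\emptyset)$, which has price zero.

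Independently for each $i$, choose one triple according to these masses, and call its facility $f_i$. Multiplying the inequality of Lemma 5 by $\kappa$, and cancelling the terms $P_i(f_i^0)$, gives
$$\kappa\,\mathrm{Cov}(x)-\mathbb E\sum_iP_i(f_i)\ge\kappa|\Omega'\cap\Omega(Y)|-\sum_iP_i(f_i^*)-14\varepsilon G .$$
An element $u\in\Omega'$ stays uncovered with probability at most $e^{-x(u)}\le1-\kappa\min(1,x(u))$. By (2), the set $S$ formed from $(f_1,\dots,f_v)$ satisfies
$$\mathbb E\,\mathrm{cost}(S)\le|\Omega'\setminus\Omega(Y)|+P_0+\sum_iP_i(f_i^*)+(1-\kappa)|\Omega'\cap\Omega(Y)|+14\varepsilon G .$$
By (6) and (7), this is at most $(1+2/e)\,\mathrm{cost}(O)+O(\varepsilon)G$. Step (e) examines every possible tuple, and $\mathrm{cost}(O)\le V+24\varepsilon G$. ∎

**Theorem 8.** For every fixed $\varepsilon>0$ there is a randomized algorithm for the metric *k*-median problem with the following properties.

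1. It makes $O(\varepsilon^{-4})$ passes and keeps $O_\varepsilon(k\log^2(n+m))$ words during them.
2. It ends the passes with $O(\varepsilon^{-2}k\log2m)$ weighted clients and a candidate set $R$ of $O_\varepsilon(k\log2k)$ facilities.
3. With probability at least 0.9, it returns at most $k$ facilities from $R$ of cost at most $(1+2/e+\varepsilon)\mathrm{OPT}$.

The algorithm runs in polynomial time if the final rounding, which reads only the stored data, is given polynomial scratch space. If the rounding is replaced by exhaustive search over $R$, the space bound holds throughout.

*Proof.* The resource bounds were shown above. Assume that Fact A and Theorem 1 succeed.

In case (i) of Lemma 2, Lemma 6 and Fact B show that step (4) returns at most $k$ facilities of cost at most $(1+2/e)V+O(\varepsilon)G$. In case (ii), either $Y=\emptyset$ and $B$ meets this bound, or Lemma 7 shows that some trial meets it with probability at least $1-e^{-5}$.

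Since $G=O(V)$, Theorem 1 turns this into a ratio of $1+2/e+O(\varepsilon)$ on $C$. Rescale $\varepsilon$ by an absolute constant. Exhaustive search finds a set at least as good on $D$, using $O(k)$ further words. ∎

Fact B is used only in step (4). Any rounding with a constant number of extra facilities and factor $\rho\ge1+2/e$ against the LP can replace it, and then gives the ratio $\rho+\varepsilon$. For example, the rounding in [8] already gives a ratio below 2 without relying on [10].

## IV. LOWER BOUND

Here the metric space is fixed and known to the algorithm, and each point is presented by its name. The algorithm must output facilities that occur in the stream. Its computation is unrestricted, and only the memory kept between stream items is counted.

**Theorem 9.** For every $\varepsilon\in(0,1/2)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and $m\ge4k$. Suppose a $p$-pass algorithm achieves the ratio $1+2/e-\varepsilon$ with probability 0.9 on instances with at most $m$ facilities and $n=O(\varepsilon^{-2}k\log m)$ clients. Then it uses $\Omega(m/(pk^2))$ bits. This holds even if the guarantee is required only when some optimal solution has all clusters of size at least $n/(2k)$.

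*Proof.* Put $M=m-2k$. For each $v\in\{1,\dots,M\}$, independently partition the clients into parts $S_{v1},\dots,S_{vk}$, placing each client uniformly at random.

Any $k$ parts from distinct partitions miss each client independently with probability $(1-1/k)^k$. This is at least $1/e-\varepsilon/8$ for large $k$. By Hoeffding's and Chernoff's bounds and a union bound, for a suitable $n=O(\varepsilon^{-2}k\log m)$ we can fix partitions with two properties:

- every part has at least $n/(2k)$ clients;
- any $k$ or fewer parts from distinct partitions miss at least $(1/e-\varepsilon/4)n$ clients.

Create a facility for each part, at distance 1 from its members and 3 from the other clients. Add $k$ dummy facilities at distance 3 from all clients. Any two clients, and any two facilities, are at distance 2. This is a metric.

In the $k$-party disjointness problem, player $i$ holds $X_i\subseteq\{1,\dots,M\}$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing these cases with bounded error requires $\Omega(M/k)$ bits of communication [22].

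Player $i$ streams the facilities $S_{vi}$ for $v\in X_i$, and player 1 also streams the clients and the dummies. There are at most $m$ facilities. If there is a common element, its $k$ facilities form an optimal solution of cost $n$ whose clusters have size at least $n/(2k)$. If the sets are disjoint, every solution costs at least $(1+2/e-\varepsilon/2)n$.

The players simulate the algorithm by passing on its memory at most $pk$ times. The last player distinguishes the two cases by evaluating the output. So the memory has $\Omega(M/(pk^2))$ bits. ∎

## V. CONCLUSION

For the metric *k*-median problem with a specified facility set, $1+2/e$ is the approximation threshold for constantly many passes and space polynomial in $k\log(n+m)$. A greedy rule finds a candidate set of size $O_\varepsilon(k\log2k)$ that attains this threshold up to $\varepsilon$. Neither the sample size nor the ratio depends on a balance parameter.

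Two questions remain. Can the number of passes be made independent of $\varepsilon$? And once the clients have been sampled, what is the best ratio attainable by scanning the facilities only once?

## REFERENCES

[1] S. Wang. Research on randomized greedy algorithm for k-median problem.

[2] M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the k-median problem. STOC 1999.

[3] K. Jain, V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. Journal of the ACM, 2001.

[4] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for k-median and facility location problems. SIAM Journal on Computing, 2004.

[5] S. Li, O. Svensson. Approximating k-median via pseudo-approximation. SIAM Journal on Computing, 2016.

[6] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A (2+ε)-approximation algorithm for metric k-median. STOC 2025; arXiv:2503.10972.

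[7] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[8] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, Z. Wang. Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[9] R.-D. Buhai et al. A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.

[10] OpenAI. The approximation threshold for metric k-median. Preprint, September 24, 2026, github.com/openai/math.

[11] R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.

[12] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. IEEE Transactions on Knowledge and Data Engineering, 2003.

[13] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. STOC 2003.

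[14] D. Goyal, R. Jaiswal, A. Kumar. FPT approximation for constrained metric k-median/means. arXiv:2007.11773, 2020.

[15] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for k-median and k-means. ICALP 2019; arXiv:1904.12334.

[16] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

[17] N. Alon, R. Yuster, U. Zwick. Color-coding. Journal of the ACM, 1995.

[18] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. KDD 2014.

[19] M. Neely. Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool, 2010.

[20] M. Crouch, D. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. APPROX 2014.

[21] A. McGregor, H. Vu. Better streaming algorithms for the maximum coverage problem. ICDT 2017.

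[22] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. STACS 2009.
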